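# Tight Bounds for Synthesizing Time Series Sketches from a Pool of Convolutions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Windows of a long time series can be compared by storing a few convolutions of the series, called a pool, and assembling a sketch of each window from a few stored entries. Indyk, Koudas and Muthukrishnan introduced such a pool to find representative trends. We determine how far its size and its number of lookups can be reduced.

We consider pools of $m$ arbitrary convolutions. The sketch of a window of length at most $u$ is a linear function of $\tau$ nonadaptively chosen entries, and it must depend on that window alone. Suppose that Euclidean distance between sketches approximates distance between windows within a constant factor, with failure probability $u^{-2}$. We prove that the optimal $\tau$ is $u^{1/(2m)}$, up to polylogarithmic factors, for every $m$. The matching construction has distortion $1+\epsilon$. In particular, $\Theta(\log u/\log\log u)$ convolutions are necessary and sufficient for polylogarithmically many lookups.

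If lookups must stay inside the window, the optimal exponent is $1/m$, whatever estimator is applied to the sketches.

## 1 Introduction

Searching a time series for a relaxed period or an average trend means comparing many windows of many lengths. Indyk, Koudas and Muthukrishnan [7] made these comparisons cheap by precomputing a pool of sketches. For windows of length up to $u$, fixed $\epsilon$ and failure probability $1/\mathrm{poly}(u)$, their pool consists of $\Theta(\log^2u)$ convolutions of the series, which we call *layers*. Reading $O(\log u)$ entries gives a sketch of any window, and these sketches preserve squared distances within a factor $2+\epsilon$.

Every layer is as large as the data, so one would like to have few of them. For testing whether two windows are *equal*, constantly many layers and lookups are enough, as in the fingerprints of Karp and Rabin [9]. It is natural to hope that well chosen filters could do the same for distances.

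We show that they cannot, and we find the exact exponent of the trade-off. Our model allows arbitrary filters, including infinite ones, and arbitrary cancellation among the entries read. It requires that lookups be independent of the data, that they be combined linearly, and that a sketch be determined by its window. In this model we prove the following.

* **A lower bound.** If the sketches preserve squared Euclidean distance within a factor $D$, with failure probability at most $u^{-2}$, then $m$ layers force
$$\tau=\Omega\!\left(\frac{u^{1/(2m)}}{m^{3/2}\sqrt D\,\log u}\right)$$
lookups.
* **A matching construction.** Factor $1+\epsilon$ and failure probability $\delta$ can be achieved with $u^{1/(2m)}\,\mathrm{poly}(\epsilon^{-1}\log(u/\delta))$ lookups.
* **Other estimators.** If lookups stay inside the window, the answer is $u^{1/m}$ up to polylogarithmic factors. This lower bound holds for every estimator, for $D=\mathrm{poly}(u)$, and for failure probability as large as $1/\log u$. So reading outside the window is worth exactly a square root.

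Consider a series of length $n$, all window lengths, and fixed $\epsilon$. With polylogarithmically many lookups, the pool of [7] can be reduced from $\Theta(n\log^2n)$ numbers to $O(n\log n/\log\log n)$. No convolution pool with the same kind of guarantee has asymptotically fewer layers.

Section 2 gives examples and Section 3 defines the model. The lower bound is in Section 4 and the constructions are in Section 5. Section 6 treats other estimators. We discuss related work in Section 7 and open questions in Section 8.

## 2 Examples of Pools

**The Dyadic Pool.** The pool of [7] has $2k$ random filters of each length $1,2,4,\dots$. A window is covered by two overlapping pieces whose length is a power of two, and their $k$-dimensional sketches are added. This takes $2k$ lookups, all inside the window. The overlap causes the factor 2.

**Prefix Sums.** Let $g[t]=\zeta^t$ for $t\ge0$ and $g[t]=0$ otherwise, with $\zeta$ uniform on the unit circle. Then
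$$(g*V)[i]-\zeta^\ell(g*V)[i-\ell]=\sum_{0\le t<\ell}\zeta^tV[i-t].$$
Thus two real layers give a random Fourier coefficient of every window of every length. This tests equality, and it even gives an unbiased estimate of squared distance. A single filter can therefore serve all lengths, through cancellation. A lower bound has to account for this.

**A Layer That Can Be Undone.** Suppose that $g$ preserves norms, spreads any fixed signal over about $\sqrt u$ positions, and has an inverse of length about $\sqrt u$. The energy in the middle of a window can then be estimated by reading $g*V$ at spacing $\sqrt u$. The inverse lets us repair the two ends by reading about $\sqrt u$ entries around each. Section 5 makes this precise.

## 3 Definitions

A time series is a finitely supported sequence $V:\mathbb Z\to\mathbb R$, of any length. Its *window* of length $\ell$ ending at $i$ is the vector $x[t]=V[i-t]$, $0\le t<\ell$. We identify a sequence $f$ with $\sum_tf[t]z^t$, so convolution is multiplication, and we put $\hat f(\theta)=f(e^{\mathrm i\theta})$.

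Intervals consist of integers, norms are Euclidean, and logarithms are binary. Throughout, $u\ge2$ and $\lambda=1+\lfloor\log u\rfloor$. The $\lambda$ powers of two up to $u$ are the *dyadic lengths*. A *dyadic interval* has the form $[aw,(a+1)w)$ with $w$ a power of two.

**Definition 1** *A* convolution pool *with $m$ layers and $\tau$ lookups is a random choice, independent of $V$, of*

* *arbitrary filters $g_1,\dots,g_m:\mathbb Z\to\mathbb R$, and*
* *for each $\ell\le u$, at most $\tau$ pairs $(a,d)$ and a linear map into a Euclidean space of any dimension.*

*The sketch of the window of length $\ell$ ending at $i$ is the image under this map of the entries $(g_a*V)[i-d]$. For every outcome of the random choice, the sketch must be determined by the contents of the window.*

Let $\Gamma_\ell$ be the set of offsets $d$ used for length $\ell$. The pool has *reach* $\kappa\ge1$ if $|d|\le\kappa\ell$ for all $\ell$ and all $d\in\Gamma_\ell$. A pool that reads only inside the window has reach 1. Reach is unrestricted unless we say otherwise.

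The sketch equals $(A_\ell*V)[i]$ for a vector-valued sequence $A_\ell$. The last condition of Definition 1 says that $A_\ell$ is supported in $[0,\ell)$. We write the sketch of $x$ as $A_\ell x=\sum_tx[t]A_\ell[t]$.

**Definition 2** *A pool is a $(D,\delta)$*-embedding *if, for each $\ell\le u$ and $x\in\mathbb R^\ell$, with probability at least $1-\delta$,*
$$\|x\|^2\le\|A_\ell x\|^2\le D\|x\|^2 .$$

By linearity this is a statement about distances. The value $\delta=u^{-2}$ is the order needed for a union bound over all pairs among $u$ windows. After scaling, the dyadic pool with $k=O(\epsilon^{-2}\log u)$ is a $(2+\epsilon,u^{-2})$-embedding.

We use three standard inequalities.

* *Bernstein* [11]. A trigonometric polynomial $F$ of degree at most $d$ satisfies $\sup\|F'\|\le d\sup\|F\|$. The vector-valued case follows by taking inner products with unit vectors.
* *Gaussian concentration* [3]. An $L$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $sL$ with probability at most $2e^{-s^2/2}$.
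* *Hoeffding* [3]. An average of $p$ independent variables with values between $0$ and $M$ deviates from its mean by more than $s$ with probability at most $2e^{-2ps^2/M^2}$.

## 4 The Lower Bound

The proof has four steps.

1. We eliminate the filters. With only $m$ of them, long sketches must satisfy polynomial relations with short ones.
2. We show that the sequences $A_\ell$ of an embedding are spread out in both time and frequency.
3. We show that such a sequence can satisfy a relation only if the supports involved are large.
4. We charge all the relations to a single potential, which grows by a factor of about $\tau^2$ per layer.

### 4.1 Eliminating the Filters

Fix an outcome of the pool, and let $\mathcal R=\mathbb R[z,z^{-1}]$. Each coordinate of $A_\ell$ has the form $\rho\cdot g=\sum_a\rho^{(a)}*g_a$, where $\rho\in\mathcal R^m$ is supported in $\Gamma_\ell$. We call $\rho$ a *row of length $\ell$*.

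Scan the rows of dyadic length in order of increasing length. Keep a row if it is linearly independent, over $\mathbb R(z)$, of those already kept. This gives rows $\rho_1,\dots,\rho_r$, with $r\le m$, of lengths $w_1\le\dots\le w_r$. Put $w_{r+1}=2^\lambda$. A row of dyadic length less than $w_{j+1}$ lies in the span of $\rho_1,\dots,\rho_j$.

Let $\omega_j=\rho_1\wedge\dots\wedge\rho_j\ne0$ be the vector of $j\times j$ minors, with $\omega_0=1$. Let $\Omega_j\subset\mathbb Z$ be its support, that is, the set of exponents occurring in some minor. Then
$$\Omega_0=\{0\},\qquad \Omega_j\subseteq\Omega_{j-1}+\Gamma_{w_j}.\tag{1}$$
For vector-valued sequences, $A*\omega$ denotes the vector of all convolutions of a coordinate of $A$ with a coordinate of $\omega$.

**Lemma 4.1** *Let $1\le j\le r$ and let $\ell<w_{j+1}$ be a dyadic length. Then $A_\ell*\omega_j$ is supported in $F_1\cup\dots\cup F_j$, where*
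$$F_s=\Omega_{s-1}+[0,w_s)+\Gamma_{w_{s+1}}+\dots+\Gamma_{w_j}+\Gamma_\ell .$$

**Proof.** Put $\alpha_s=\rho_s\cdot g$. This is a polynomial supported in $[0,w_s)$. Add a new basis vector $e_0$ and write
$$(\alpha_1e_0+\rho_1)\wedge\dots\wedge(\alpha_je_0+\rho_j)=\omega_j+e_0\wedge\eta_j,$$
where $\eta_0=0$ and $\eta_j=\eta_{j-1}\wedge\rho_j+(-1)^{j-1}\alpha_j\omega_{j-1}$. By induction, $\eta_j$ is supported in the union over $s\le j$ of the sets $\Omega_{s-1}+[0,w_s)+\Gamma_{w_{s+1}}+\dots+\Gamma_{w_j}$.

Let $\rho$ be a row of length $\ell$, and let $\alpha=\rho\cdot g$. The rows $\rho_1,\dots,\rho_j,\rho$ satisfy a nontrivial linear relation with coefficients in $\mathcal R$. Applying it to $g$ shows that $\alpha_1,\dots,\alpha_j,\alpha$ satisfy the same relation. Hence the wedge product of the $j+1$ augmented rows vanishes. Its $e_0$ component gives
$$\eta_j\wedge\rho+(-1)^j\alpha\,\omega_j=0 .$$
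So $\alpha\omega_j$ is supported in $\operatorname{supp}\eta_j+\Gamma_\ell$. ∎

### 4.2 Flatness of Sketches

For a dyadic length $\ell$, call a sequence $A$ supported in $[0,\ell)$ *flat* if, for all $\theta$ and all dyadic intervals $I$ with $|I|\le\ell$,
$$\|\hat A(\theta)\|^2\ge\ell/4,\qquad\|\widehat{1_IA}(\theta)\|^2\le4D|I| .$$

**Lemma 4.2** *If a pool is a $(D,u^{-2})$-embedding and $56\lambda\sqrt D\le u$, then for some outcome $A_\ell$ is flat for every dyadic length $\ell$.*

**Proof.** For each dyadic length $\ell$ and each dyadic interval $I\subseteq[0,\ell)$, put $w=|I|$. Take $\lceil4\pi w\sqrt D\rceil\le14w\sqrt D$ equally spaced angles $\theta$. Use as test vectors the real and imaginary parts of $1_I[t]\,e^{\mathrm i(t-\min I)\theta}$.

There are fewer than $56u\lambda\sqrt D\le u^2$ tests, so some outcome satisfies Definition 2 on all of them. For that outcome,
$$F(\theta)=\sum_{t\in I}A_\ell[t]e^{\mathrm i(t-\min I)\theta}$$
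satisfies $w\le\|F(\theta)\|^2\le Dw$ at the chosen angles.

Every angle is within $1/(4w\sqrt D)$ of a chosen one. Bernstein's inequality gives $\sup\|F\|\le\sqrt{Dw}+\frac14\sup\|F\|$, so $\sup\|F\|\le2\sqrt{Dw}$. Applying it again gives $\inf\|F\|\ge\sqrt w-\sqrt w/2$. Finally, a dyadic interval of length at most $\ell$ that is not contained in $[0,\ell)$ is disjoint from it. ∎

### 4.3 An Uncertainty Principle

For a finite set $X\subset\mathbb Z$, let $\mu_w(X)=|X+[0,w)|$. This is monotone in $X$ and $w$, and
$$\mu_w(X+\Gamma)\le|\Gamma|\,\mu_w(X),\qquad\mu_w(X+[0,w))\le\mu_{2w}(X)\le2\mu_w(X).\tag{2}$$

Cut $X$ wherever consecutive elements differ by at least $\ell$. We call the pieces *$\ell$-components* and denote their number by $C_\ell(X)$. If $X_c$ ranges over the components, the sets $X_c+[0,\ell)$ are disjoint intervals of length at least $\ell$.

**Lemma 4.3** *Let $A$ be flat of length $\ell$, and let $\omega\neq0$ have finite support $\Omega$. Suppose that $A*\omega$ is supported in a union of finite sets $F_1,\dots,F_j$, and let $w_1,\dots,w_j$ be powers of two. Then for some $s$,*
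$$\mu_{w_s}(F_s)\,\mu_{w_s}(\Omega)\ \ge\ \frac{\min(w_s,\ell)\cdot\ell\cdot C_\ell(\Omega)^2}{512\,Dj^3}.$$

**Proof.** By monotonicity we may replace each $w_s$ by $\min(w_s,\ell)$. So assume $w_s\le\ell$.

Let $\Omega_c$ be an $\ell$-component of $\Omega$, and let $\omega_c$ be the restriction of $\omega$ to it. Then $A*\omega_c$ is the restriction of $A*\omega$ to $\Omega_c+[0,\ell)$. It is therefore supported in the union of the sets $F_{s,c}=F_s\cap(\Omega_c+[0,\ell))$. By Parseval's identity and flatness,
$$\|A*\omega_c\|^2\ge(\ell/4)\|\omega_c\|^2.\tag{3}$$

We now bound the same quantity from above. Let $b_w(X)$ count the dyadic intervals of length $w$ that meet $X$. At least half of these intervals have indices of the same parity. Choosing a point of $X$ in each of those shows that $w\,b_w(X)\le2\mu_w(X)$.

If $I$ and $J$ are dyadic intervals of length $w\le\ell$, then $I-J$ is contained in two such intervals. Flatness therefore gives
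$$\|1_I(A*1_J\omega_c)\|\le4\sqrt{Dw}\,\|1_J\omega_c\|.$$
Summing over $J$ and applying Cauchy–Schwarz,
$$\|1_I(A*\omega_c)\|^2\le16Dw\,b_w(\Omega_c)\,\|\omega_c\|^2.$$
Sum this over $s$ and over the dyadic intervals $I$ of length $w_s$ that meet $F_{s,c}$. Comparing with (3),
$$\frac\ell4\le16D\sum_sw_s\,b_{w_s}(F_{s,c})\,b_{w_s}(\Omega_c)\le64D\sum_s\frac{\mu_{w_s}(F_{s,c})\,\mu_{w_s}(\Omega_c)}{w_s}.$$
So every component has an index $s$ with
$$\mu_{w_s}(F_{s,c})\,\mu_{w_s}(\Omega_c)\ge\frac{w_s\ell}{256Dj}.$$

Some $s$ serves at least $C_\ell(\Omega)/j$ components. For this $s$ we have $\sum_c\mu_{w_s}(\Omega_c)=\mu_{w_s}(\Omega)$. We also have $\sum_c\mu_{w_s}(F_{s,c})\le2\mu_{w_s}(F_s)$, because an interval of length $w_s\le\ell$ meets at most two of the intervals $\Omega_c+[0,\ell)$. By Cauchy–Schwarz,
$$2\mu_{w_s}(F_s)\mu_{w_s}(\Omega)\ge\Big(\sum_c\sqrt{\mu_{w_s}(F_{s,c})\mu_{w_s}(\Omega_c)}\Big)^2\ge\frac{C_\ell(\Omega)^2}{j^2}\cdot\frac{w_s\ell}{256Dj}.\qquad∎$$

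The next lemma selects the length at which to apply Lemma 4.3.

**Lemma 4.4** *For every finite nonempty $X$ and dyadic length $L$, some dyadic length $\ell\le L$ has $\ell\,C_\ell(X)\ge\mu_L(X)/\lambda$.*

**Proof.** Let $\Delta(x)$ be the distance from $x\in X$ to the next element, with $\Delta(\max X)=\infty$. Then $\mu_L(X)=\sum_x\min(\Delta(x),L)$, and $C_\ell(X)$ counts the $x$ with $\Delta(x)\ge\ell$. The powers of two not exceeding a positive integer $y$ sum to at least $y$. Hence $\sum_\ell\ell\,C_\ell(X)\ge\mu_L(X)$, where the sum is over the at most $\lambda$ dyadic lengths $\ell\le L$. ∎

### 4.4 Combining the Scales

**Theorem 4.1** *Every convolution pool with $m$ layers and $\tau$ lookups that is a $(D,u^{-2})$-embedding satisfies*
$$\tau\ge\frac{u^{1/(2m)}}{64\,m^{3/2}\lambda\sqrt D}.$$

**Proof.** Since $\tau\ge1$, we may assume $64\lambda\sqrt D\le u$. Fix the outcome given by Lemma 4.2 and use the notation of Section 4.1. Define
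$$\Phi_j=\frac{\mu_{w_j}(\Omega_{j-1})^2}{w_j}\qquad(1\le j\le r+1).$$
Since $A_1\ne0$, we have $w_1=1$ and $\Phi_1=1$. Since $\Omega_r$ is nonempty, $\Phi_{r+1}\ge w_{r+1}>u$.

Put $Q=2048Dm^3\lambda^2$. We claim that for each $1\le j\le r$ there is an $s\le j$ with
$$\Phi_{j+1}\le Q\,\tau^{2(j+1-s)}\,\Phi_s.\tag{4}$$
If $w_{j+1}=w_j$, this follows from (1) and (2) with $s=j$.

Otherwise let $L=w_{j+1}/2\ge w_j$. Choose $\ell\le L$ by applying Lemma 4.4 to $\Omega_j$. Then
$$\Phi_{j+1}\le\frac{2\mu_L(\Omega_j)^2}{L}\le\frac{2\lambda^2\,(\ell\,C_\ell(\Omega_j))^2}{L}.$$
Apply Lemma 4.3 to $A_\ell$, $\omega_j$ and the sets $F_s$ of Lemma 4.1. Since $w_s,\ell\le L$, we have $\min(w_s,\ell)\ge w_s\ell/L$. So for some $s\le j$,
$$\frac{(\ell\,C_\ell(\Omega_j))^2}{L}\le512Dm^3\,\frac{\mu_{w_s}(F_s)\,\mu_{w_s}(\Omega_j)}{w_s}.$$
Finally, (1) and (2) give
$$\mu_{w_s}(F_s)\le2\tau^{j+1-s}\mu_{w_s}(\Omega_{s-1}),\qquad\mu_{w_s}(\Omega_j)\le\tau^{j+1-s}\mu_{w_s}(\Omega_{s-1}).$$
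The last three displays prove (4).

By induction, $\Phi_{j+1}\le(Q\tau^2)^j$. Hence $u<(Q\tau^2)^m$. ∎

If $\tau$ and $D$ are polylogarithmic in $u$, the theorem gives $m=\Omega(\log u/\log\log u)$.

## 5 Matching Constructions

**Theorem 5.1** *Let $m\ge1$ and $0<\epsilon,\delta<1/2$. There are convolution pools with at most $m$ layers that are $(1+\epsilon,\delta)$-embeddings and have*

*(a) $\tau\le Pu^{1/m}$, with every lookup inside the window;*

*(b) $\tau\le Pu^{1/(2m)}$, with every offset at most $2u$ in absolute value.*

*Here $P=(\epsilon^{-1}\log(u/\delta))^{O(1)}$, with an absolute constant in the exponent.*

For a series of length $n\ge u$, both pools need only $O(n)$ entries of each layer. We count lookups and assume exact real arithmetic. A final Johnson–Lindenstrauss projection [8] can reduce the sketch dimension to $O(\epsilon^{-2}\log(1/\delta))$ without further lookups.

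Since $u^{1/\lambda}<2$, we may assume $m\le\lambda$. Let $N=\lceil C\log(u/(\epsilon\delta))\rceil$ for a large constant $C$, and let $R=110N$. It is enough to preserve squared norms within $1\pm O(\epsilon)$, since we can then rescale the sketch and adjust $\epsilon$.

### 5.1 A Short Filter That Spreads Energy

**Lemma 5.1** *For every integer $1\le B\le2^N$ there are random real filters $f,g,q$ with the following properties.*

*(i) In every outcome, $f$ and $q$ are supported in $[-RB,RB]$, the filter $g$ is absolutely summable, and $q*g=1$. Convolution with $f$ or $g$ preserves norms within a factor $1\pm2^{1-N}$.*

*(ii) Fix $h\in\{f,g\}$, a weight function $\psi$ on $\mathbb Z$ with $0\le\psi\le1$, a number $0<\epsilon'<1$, and a sequence $x$ supported in an interval of length at most $2^N$. Let $c_1,\dots,c_p$ be independent uniform residues modulo $B$, for a suitable $p=O(N^7/\epsilon'^2)$. With probability at least $1-2^{-N}$,*
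$$\frac Bp\sum_{v=1}^p\ \sum_{t\equiv c_v}\psi(t)\,(h*x)[t]^2=\sum_t\psi(t)\,(h*x)[t]^2\pm\epsilon'\|x\|^2 .$$

**Proof.** With independent standard Gaussians $\gamma_j$, put
$$\varphi(\theta)=\sqrt{8N/B}\,\sum_{j=1}^B\gamma_j\sin j\theta .$$
Since $\varphi$ is real and odd, the Fourier multiplier $e^{\mathrm i\varphi}$ defines a real orthogonal convolution operator $U$.

Each $\varphi(\theta)$ has variance at most $8N$. Take a union bound over $8B$ equally spaced angles and apply Bernstein's inequality. This gives $\sup|\varphi|\le20N$, except with probability at most $16Be^{-6N}\le2^{-N}/4$. In the exceptional case, replace $\varphi$ by $0$.

Let $\hat f$ and $\hat q$ be the Taylor polynomials of degree $R$, in $\varphi$, of $e^{\mathrm i\varphi}$ and $e^{-\mathrm i\varphi}$. Their errors are at most $(20N)^{R+1}/(R+1)!\le2^{-N}$. Put $\hat g=1/\hat q$. This function is smooth and lies within $2^{1-N}$ of $e^{\mathrm i\varphi}$. This proves (i).

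For (ii), we analyze $U$ before the replacement. Fix a position $t$ and a finitely supported $y$. If $|\sin\theta|\ge2/B$, then
$$\sum_{j=1}^B\sin^2j\theta\ge\frac B2-\frac1{2|\sin\theta|}\ge\frac B4,$$
and so $|\mathbb E\,e^{\mathrm i\varphi(\theta)}|\le e^{-N}$. The remaining angles form at most a $2/B$ fraction of the circle. By Cauchy–Schwarz, $|\mathbb E\,(Uy)[t]|\le2\|y\|/\sqrt B$.

Moreover,
$$\frac{\partial}{\partial\gamma_j}(Uy)[t]=\sqrt{2N/B}\,\big((Uy)[t-j]-(Uy)[t+j]\big).$$
Since $U$ is orthogonal, the gradient has norm at most $2\sqrt{N/B}\,\|y\|$. Gaussian concentration gives $|(Uy)[t]|\le14N\|y\|/\sqrt B$, except with probability $2e^{-18N}$.

Apply this to $y=x^{(t)}$, the restriction of $x$ to $[t-RB,t+RB]$. At most $2^{10N}$ of these restrictions are nonzero, and $(f*x)[t]=(f*x^{(t)})[t]$. So, except with total probability $2^{-N}/2$,
$$|(f*x)[t]|\le15N\|x^{(t)}\|/\sqrt B\qquad\text{for all }t.$$
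As $t$ runs over one residue class, each position lies in at most $2R+1$ of the intervals $[t-RB,t+RB]$. Thus for every residue $c$,
$$B\sum_{t\equiv c}(f*x)[t]^2=O(N^3)\|x\|^2 .$$
The same bound holds for $g$, because $\|(g-f)*x\|\le3\cdot2^{-N}\|x\|$. Hoeffding's inequality over $c_1,\dots,c_p$ completes the proof. ∎

### 5.2 Reading Inside the Window

We prove Theorem 5.1(a). Positions deep inside the window will be handled by long filters, which can be sampled sparsely.

Put $\beta=u^{1/m}$, $B_a=\lfloor\beta^{a-1}\rfloor$ and $W_a=RB_a$. Let $f_1=1$. For $a\ge2$, let $f_a$ be the filter $f$ of Lemma 5.1 with $B=B_a$. The layers are $f_a*V$.

Place the window at $[0,\ell)$ and write $x=1_{[0,\ell)}V$. The *depth* of $t\in\mathbb Z$ is $\min(t,\ell-1-t)$. Let $H=\lceil m^2/\epsilon^2\rceil$. For $1\le j\le H$, define the thresholds
$$d_{1,j}=0,\qquad d_{a,j}=2jW_a\quad(2\le a\le m),\qquad d_{m+1,j}=\infty .$$
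Let $Z_{a,j}$ be the set of positions with depth in $[d_{a,j},d_{a+1,j})$. For each $j$ these sets partition the window. On $Z_{a,j}$ we have $f_a*V=f_a*x$.

Let $E_{a,j}$ be the set of positions whose depth lies in $[d-W_a,d+W_a)$ for $d=d_{a,j}$ or $d=d_{a+1,j}$. If $t\notin E_{a,j}$, then $[t-W_a,t+W_a]$ is either contained in $Z_{a,j}$ or disjoint from it. Hence
$$\|1_{Z_{a,j}}(f_a*x)-f_a*(1_{Z_{a,j}}x)\|\le4\|1_{E_{a,j}}x\|.$$
For fixed $a$, each position lies in at most two of the sets $E_{a,j}$. The average over $j$ of $\|1_{E_{a,j}}x\|$ is therefore at most $\sqrt{2/H}\,\|x\|$. Putting $\psi_a=H^{-1}\sum_j1_{Z_{a,j}}$, we obtain
$$\Big|\sum_{a,t}\psi_a(t)(f_a*x)[t]^2-\|x\|^2\Big|\le3m\big(4\sqrt{2/H}+2^{1-N}\big)\|x\|^2=O(\epsilon)\|x\|^2 .\tag{5}$$

For each $a$, sample residues $c_{a,1},\dots,c_{a,p}$ modulo $B_a$ as in Lemma 5.1, with $\epsilon'=\epsilon/m$. For $a=1$ this sampling is exact. The sketch lists the numbers
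$$\sqrt{B_a/(pH)}\;(f_a*V)[t]$$
over all $a,j,v$ and all $t\in Z_{a,j}$ with $t\equiv c_{a,v}\pmod{B_a}$. By (5) and Lemma 5.1, its squared norm is $(1\pm O(\epsilon))\|x\|^2$, except with probability $m2^{-N}$.

Each $Z_{a,j}$ consists of at most two intervals and has at most $8HR\beta B_a$ points. So the sketch has the following form, which proves part (a).

> $(*)$ The sketch is a concatenation of at most $2mHp$ scaled arithmetic progressions of entries. A progression in layer $a$ has step $B_a$ and at most $u'=\min(u,\lceil8HR\beta\rceil)$ terms.

### 5.3 Saving a Square Root

**Lemma 5.2** *For windows of length at most $u'\le u$, there is a pool with one layer and $O(N^7\epsilon^{-2}\sqrt{u'})$ lookups that preserves the squared norm of any fixed window within $1\pm O(\epsilon)$, except with probability $2^{-N}$. It reads only within distance $R\lceil\sqrt{u'}\rceil$ of the window.*

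**Proof.** Take $g$ and $q$ from Lemma 5.1 with $B=\lceil\sqrt{u'}\rceil$, and let $W=RB$. Store $Y=g*V$, so that $V=q*Y$. For a window occupying the interval $I$, put $x=1_IV$ and
$$y=1_I(q*Y)-q*(1_IY).$$
The sequence $y$ is linear in $Y$. It depends on $Y[t]$ only if $[t-W,t+W]$ meets both $I$ and its complement, which happens for at most $4W$ positions $t$. Convolving with $g$ gives the exact identity
$$g*x=1_IY+g*y .$$

Sample $c_1,\dots,c_p$ with $\epsilon'=\epsilon$. Consider the square-summable list of the numbers $\sqrt{B/p}\,(g*x)[t]$, over all $v$ and all $t\equiv c_v\pmod B$. It is determined by $x$, and Lemma 5.1 with $\psi=1$ gives the required estimate of its norm.

By the identity, this list is the image of at most $4W+p\lceil u'/B\rceil$ entries of $Y$ under a linear map that does not depend on the data. Identify the range of that map isometrically with a finite-dimensional Euclidean space. ∎

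**Proof of Theorem 5.1(b).** Choose the pool of Lemma 5.2, with filter $g$, independently of the pool of Section 5.2. Use the $m$ filters
$$g_a(z)=g(z^{B_a})\,f_a(z).$$
A progression in $(*)$ is a window of a series $V'[s]=(f_a*V)[t_0+B_as]$, and
$$(g*V')[s]=(g_a*V)[t_0+B_as].$$
So layer $a$ holds every entry that Lemma 5.2 needs in order to sketch this progression.

Replace each progression by its sketch, keeping the scale factor. The result is still determined by the original window. Its squared norm is $(1\pm O(\epsilon))\|x\|^2$, except with probability $(m+2mHp)2^{-N}$. It uses $(N/\epsilon)^{O(1)}\sqrt\beta$ lookups.

It remains to bound the offsets. Since $B_a\le u/\beta$, they are at most $P_0u$ in absolute value, where $P_0=(N/\epsilon)^{O(1)}$. If $u<2P_0$, simply store $V$. Otherwise, build the pool for maximum length $\lfloor u/P_0\rfloor$, with the same $N$. Cut each window into $O(P_0)$ pieces and concatenate their sketches. The offsets are now at most $2u$. The number of lookups and the failure probability grow by a factor $O(P_0)$, and the latter is at most $\delta$ when $C$ is large. ∎

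## 6 Extensions

Distances can also be recovered from sketches in other ways, for example by taking medians. Say that a pool *admits a $(D,\delta)$-estimator* if some function of the outcome, $\ell$, $A_\ell x$ and $A_\ell y$ lies between $\|x-y\|^2$ and $D\|x-y\|^2$ with probability at least $1-\delta$, for each $\ell\le u$ and $x,y\in\mathbb R^\ell$.

In this section, put $N=\lceil\log(Du^2)\rceil+10$ and $K=10^5N$. Call $A_\ell$ *$(d,k)$-degenerate* if there is a nonzero $q\in\mathcal R$, supported in an interval of length $d$, such that $q*A_\ell$ is supported in $k$ intervals of length $d$. Such an $A_\ell$ obeys a short recurrence at most positions. We show that it then misses most wave packets.

**Lemma 6.1** *Suppose that a pool admits a $(D,\delta)$-estimator. Fix integers $d,k\ge1$ and $\ell$ with $Kkd\le\ell\le u$. Then $A_\ell$ is $(d,k)$-degenerate with probability at most $3\delta$.*

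**Proof.** Let $G=100d$ and $W=4GN$. For each $G$-th root of unity $\zeta$, put
$$\phi_\zeta(z)=\Big(\frac1{2G}\sum_{0\le t<2G}(z/\zeta)^t\Big)^N .$$
On the unit circle, the expression in parentheses has modulus at most $\min(1,1/(G|z-\zeta|))$. Distinct roots are at least $4/G$ apart, so $\|\phi_\zeta\phi_\xi\|\le2^{-N}$ for $\zeta\ne\xi$. All the products $\phi_\zeta\phi_\xi$ have degree less than $W$. Since $\phi_\zeta(\zeta)=1$, it follows that $\|\phi_\zeta^2\|\ge W^{-1/2}$.

Choose $\zeta$ and $s\in[0,\ell-W]$ uniformly. Let $v\in\mathbb R^\ell$ be the real or imaginary part of the coefficient vector of $z^s\phi_\zeta^2$, whichever has larger norm, scaled to unit length. The distribution of $v$ does not depend on the pool.

Fix a degenerate outcome. Shift its witness $q$ so that it is supported in $[0,d)$, and put $\tilde q=z^{d-1}q(1/z)$. Let $\Pi$ be the orthogonal projection of $\mathbb R^\ell$ with the same kernel as $A_\ell$, extended linearly to $\mathbb C^\ell$.

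Call $s$ *clean* if $q*A_\ell$ vanishes on $[s+d-1,s+d-1+W)$. At most $2kW$ values of $s$ are not clean. Since $\ell\ge250kW$, this is less than a $0.01$ fraction. If $s$ is clean, then $\Pi$ annihilates $z^sh$ for every polynomial multiple $h$ of $\tilde q$ of degree less than $W$.

For clean $s$, we claim that fewer than $d$ roots $\zeta$ have $\|\Pi(z^s\phi_\zeta^2)\|>d2^{-N}$. Suppose that there were $d$ such roots. Since $\deg\tilde q<d$, some nontrivial combination $\sum c_\xi\phi_\xi$ over these roots is divisible by $\tilde q$. Normalize it so that a coefficient of largest modulus is $c_\zeta=1$. Multiplying by $z^s\phi_\zeta$ and applying $\Pi$ gives $\|\Pi(z^s\phi_\zeta^2)\|\le(d-1)2^{-N}$, a contradiction.

Therefore, with probability at least $0.98$,
$$\|\Pi v\|\le d\sqrt{2W}\,2^{-N}\le u^{3/2}2^{-N}.$$

Let $\gamma$ be a standard Gaussian vector in $\mathbb R^\ell$. Take $y=0$, and let $x$ be $\gamma$ or $\gamma+30\sqrt{D\ell}\,v$ with equal probability. Two unit-covariance Gaussians have total variation distance at most half the distance between their means. So the two distributions of $\Pi x$, and hence of $A_\ell x$, are within $0.02+15/1024<0.04$ of each other.

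With probability at least $0.99$ we have $\|\gamma\|^2\le100\ell$. A correct estimate is then at most $100D\ell$ in the first case and at least $400D\ell$ in the second. On a degenerate outcome, the estimator therefore errs with probability at least $(0.98-0.04)/2>1/3$. Its overall error probability is at most $\delta$, which proves the lemma. ∎

**Theorem 6.1** *Suppose that a convolution pool with $m$ layers and $\tau$ lookups admits a $(D,\delta)$-estimator with $\delta\le1/4$.*

*(a) If it has reach $\kappa$, then $\displaystyle\tau\kappa=\Omega\Big(\frac{u^{(1-3\delta)/m}}{m\log(uD)}\Big)$.*

*(b) With no restriction on reach, $m\log(\tau\log(2uD))=\Omega(\sqrt{\log u})$.*

**Proof.** Put $T=\tau^m$. Let $k=\tau$ for part (a) and $k=mT$ for part (b), and put $d_\ell=\lfloor\ell/(Kk)\rfloor$. Call a dyadic length $\ell$ *bad* if $A_\ell=0$, or if $d_\ell\ge1$ and $A_\ell$ is $(d_\ell,k)$-degenerate. Otherwise call it *good*.

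If $d_\ell\ge1$, then $\ell$ is bad with probability at most $3\delta$ by Lemma 6.1, since the zero sequence is degenerate. If $d_\ell=0$, the probability is at most $2\delta$, since a zero sketch cannot distinguish $0$ from a unit vector.

Fix an outcome with at least $(1-3\delta)\lambda$ good lengths, and use the notation of Section 4.1. Each good length lies in $[w_j,w_{j+1})$ for some $1\le j\le r$.

(a) Let $\ell\in[w_j,w_{j+1})$ be good, and let $J$ be the set of integers of absolute value at most $m\kappa w_j$. By (1) and Lemma 4.1, $\omega_j$ is supported in $J$ and $A_\ell*\omega_j$ is supported in $J+\Gamma_\ell$. If $d_\ell\ge3m\kappa w_j$, a nonzero coordinate of $\omega_j$ would witness degeneracy. Hence $\ell<4Km\tau\kappa\,w_j$.

Each $j$ thus accounts for at most $\log(8Km\tau\kappa)$ good lengths. So $(1-3\delta)\lambda\le m\log(8Km\tau\kappa)$, which proves (a).

(b) Put $M=4KmT$. Call a good length $\ell\in[w_j,w_{j+1})$ *long* if $\ell\ge KmTw_j$. At most $m\log M$ good lengths are not long.

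Let $\ell$ be long. By Lemma 4.1, $A_\ell*\omega_j$ is supported in $mT$ intervals of length $w_j\le d_\ell$. The same holds when $\omega_j$ is restricted to one $\ell$-component of $\Omega_j$. Since $\ell$ is good, every component must have diameter at least $d_\ell\ge\ell/M$. Since $|\Omega_j|\le T$, every component has diameter less than $T\ell$.

Let $\nu_j(x)$ be $\tau^{-j}$ times the largest size of a subset of $\Omega_j$ with pairwise distances at least $x$. By (1), $\nu_j(x)$ is nonincreasing in both $j$ and $x$, and $\tau^{-m}\le\nu_j(x)\le1$. Replacing each point of a separated set by the two ends of its component shows that, for long $\ell$,
$$\nu_j(\ell/M)\ge2\,\nu_j(M\ell).$$
Hence an increasing sequence of long lengths with successive ratios at least $M^2$ has at most $m\log\tau$ terms. Choosing such a sequence greedily shows that there are at most $3m\log\tau\log M$ long lengths. Altogether,
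$$\lambda/4\le m(1+3\log\tau)\log M=O\big(m^2\log^2(K\tau)\big).\qquad∎$$

For reach 1, $D=\mathrm{poly}(u)$ and $1/\mathrm{poly}(u)\le\delta\le1/\log u$, part (a) matches Theorem 5.1(a) up to polylogarithmic factors. Part (b) shows that a convolution pool with constantly many layers and polylogarithmically many lookups cannot approximate distance within any polynomial factor. Such a pool can test equality, as we saw in Section 2.

## 7 Related Work

The closest work is that of Indyk, Koudas and Muthukrishnan [7], from which we take the pool and the synthesis of sketches by adding pool entries. It is folklore that their factor 2 can be removed by cutting a window into logarithmically many disjoint pieces, but this does not shrink the pool. Cole, Shasha and Zhao [4] use structured random vectors to speed up the sketching of sliding windows. We know of no earlier lower bound relating the number of convolutions in a pool to its number of lookups.

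Definition 1 is a translation-invariant case of the static linear data structure model. Dvir, Golovnev and Weinstein [6] showed that strong explicit lower bounds in the general model would give new constructions of rigid matrices. Our polynomial bounds rely on translation invariance, which turns the pool into $m$ unknowns over a polynomial ring. Andersson and Yehudayoff [2] bound the memory needed to compute a prescribed convolution online. In our problem the filters are chosen by the designer, and all stored entries remain accessible.

Lemma 4.3 adapts the Hilbert–Schmidt argument behind the uncertainty principle of Donoho and Stark [5] to several resolutions and many components. Spreading a vector and then sampling it is the method of Ailon and Chazelle [1], and Romberg [10] does the spreading by a convolution with random phases. Lemma 5.1 follows these ideas. It uses a smooth random phase so that the filter and its inverse are both essentially short.

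## 8 Concluding Remarks

For convolution pools that embed windows with constant distortion and failure probability $u^{-2}$, we have shown that $m$ layers require and permit $u^{1/(2m)}$ lookups, up to polylogarithmic factors. The exponent becomes $1/m$ when lookups stay inside the window.

Our lower bounds do not cover pools that are not convolutions, lookups that depend on the data, or sketches that depend slightly on values outside the window. Within our model, a gap remains when both the estimator and the reach are unrestricted. For fixed $m$ and constant $D$, Theorem 6.1(b) gives $2^{\Omega(\sqrt{\log u})}$ lookups in that case, and we do not know whether the true number is polynomial in $u$.
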